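# Granger Causality Testing Between Blocks of Any Size in High-Dimensional VARs: a Minimax Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hecq, Margaritella and Smeekes proved that a post-double-selection test for Granger causality in a sparse high-dimensional VAR is asymptotically valid when the number of restrictions is fixed. We allow causing and caused blocks of any size, even larger than the sample size $T$. Our test has correct level in every finite sample if the caused equations are $s$-sparse and have martingale difference errors with a known bound on their conditional variance. The other equations are unrestricted. With $K$ series, $m$ caused variables, $q$ causing regressors and $k=s\ln(KT)$, the test detects all uniformly stable Gaussian alternatives whose squared Frobenius norm exceeds a multiple of
$$\frac{\sqrt{mq}}{T}+\frac{m\sqrt q\,k}{T^{3/2}}+\frac{mk^2}{T^2}.$$
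We prove a matching lower bound when $K$ is large and $\ln m=O(q)$. In Gaussian VARs a studentized version is asymptotically standard normal if $mk^2=o(T)$, whatever the value of $q$.

## 1 Introduction

Many questions put to large vector autoregressions (VARs) concern groups of series. One may ask whether the banking sector helps to predict the rest of the stock market, or whether hundreds of realized correlations help to predict volatilities. Such hypotheses involve many restrictions, and the effects under the alternative may be numerous and individually small. This paper determines how small they can be and still be detected.

Our starting point is Hecq, Margaritella and Smeekes (2023a), henceforth HMS, who adapt the post-double-selection method of Belloni, Chernozhukov and Hansen (2014) to VARs. Their Theorems 1 and 2 give a normal limit for the estimator and a $\chi^2$ limit for the LM test. They require a fixed number $N_{GC}$ of restrictions and a stationary system. They also require sparsity both in the caused equations and in the regressions of the causing variables on the controls. Their Remark 6 observes that the LM limit is lost when $N_{GC}$ grows, and leaves that case aside.

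Later work relaxes several of these conditions for hypotheses of low dimension. Hecq, Margaritella and Smeekes (2023b) admit unit roots. Adamek, Smeekes and Wilms (2023) allow weak sparsity and near-epoch dependence. Deshpande, Javanmard and Mehrabi (2023) treat stable Gaussian VARs with $s=o(\sqrt T/\ln K)$, replacing sparsity of the auxiliary regressions by an $\ell_1$ constraint. Shi and Shah (2026) obtain a model-free $\chi^2$ test for a fixed number of features of the causing series.

Many restrictions can be tested with maximum statistics, as in Chernozhukov, Härdle, Huang and Wang (2021) and Krampe, Kreiss and Paparoditis (2021). These tests target alternatives in which some coefficient exceeds the noise level $T^{-1/2}$. An evenly spread effect does so only when its squared norm exceeds $N_{GC}/T$. For independent data and one response, Mitra and Zhang (2016) and Chen, Li and Chen (2023) give sufficient conditions for quadratic tests with high-dimensional nuisance parameters.

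Two lower bounds are known for independent data. Testing $q$ coefficients without nuisance parameters requires a squared norm of order $\sqrt q/T$ (see Ingster, Tsybakov and Verzelen, 2010). Inference on one coefficient with a sparse nuisance has squared precision $1/T+(s\ln K/T)^2$ (Cai and Guo, 2017). We know of no result, for independent or dependent data, that gives the optimal rate with a sparse nuisance and two growing blocks.

In this paper we obtain that rate for VARs with martingale difference errors. It contains an interaction between block size and sparsity that neither of the two known bounds implies. The test attaining it is valid in finite samples. Its level requires no stationarity, eigenvalue condition, auxiliary sparsity or rate condition. We also give a limit theorem that covers fixed and diverging $N_{GC}$ with the same critical value. The results concern what is statistically possible: the procedure searches over subsets and does not run in polynomial time.

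Section 2 sets out the model and Section 3 the procedure. Section 4 contains the theorems and Section 5 concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A vector is $s$-sparse if it has at most $s$ nonzero entries. The symbol $\preceq$ denotes the positive semidefinite order.

## 2 High-dimensional Granger causality between blocks

We observe $y_{1-p},\dots,y_T\in\mathbb R^K$, with $T\ge4p$, from
$$y_t=A_1y_{t-1}+\dots+A_py_{t-p}+\varepsilon_t. \tag{1}$$
Let $I$ and $J$ be disjoint nonempty sets of caused and causing variables. Put $m=|I|$ and $q=p|J|$, so that $N_{GC}=mq$. Collect the lags of $y_{J,t}$ in $d_t\in\mathbb R^q$ and all other lags in $x_t$, and let $w_t=(d_t',x_t')'$. With $u_t=\varepsilon_{I,t}$, the caused equations are
$$y_{I,t}=Bd_t+\Theta^*x_t+u_t. \tag{2}$$
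Granger non-causality from $J$ to $I$ is the hypothesis $H_0:B=0$.

**Assumption 1.** The process $y_t$ is adapted to a filtration $\mathcal F_t$ and satisfies (2). For given $s\ge1$ and $\bar\sigma>0$:

(a) every row of $\Theta^*$ is $s$-sparse;

(b) $\mathbb E(u_t\mid\mathcal F_{t-1})=0$ and $\mathbb E(u_tu_t'\mid\mathcal F_{t-1})\preceq\bar\sigma^2I_m$.

Let $\mathcal N$ be the class of data generating processes (DGPs) satisfying Assumption 1 with $B=0$. Supports may differ across rows, and errors may be heteroskedastic and heavy-tailed. The equations outside $I$ play no role in the assumption, so they may be dense, integrated, explosive or nonlinear. Throughout,
$$k=s\ln(KT),\qquad \rho^2=\frac{\sqrt{mq}}{T}+\frac{m\sqrt q\,k}{T^{3/2}}+\frac{mk^2}{T^2}. \tag{3}$$

## 3 Inference by cross-products of scores

Call a matrix $\Theta$ with $s$-sparse rows a *candidate*, and let $r_t(\Theta)=y_{I,t}-\Theta x_t$. Under $H_0$ some candidate has unpredictable residuals. We use one segment of the sample to choose a predictor of the residuals of each candidate, and a second segment to evaluate it. With $n=\lfloor T/(4p)\rfloor$, the segments are
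$$\mathcal T_1=\{jp:1\le j\le n\},\qquad \mathcal T_2=\{jp:2n<j\le3n\}.$$
The procedure has one tuning constant, $L\ge1$.

### 3.1 The instruments

In place of the auxiliary regressions of HMS we use instruments $z_t\in\mathbb R^q$. If $q>L^{-6}n$, set $z_t=d_t$.

Otherwise let $\lambda=\sqrt{(q+k)/n}$ and $\Pi=(I_q,0)$. Let $\mathcal V$ be a minimal $1/4$-net of the unit sphere of $\mathbb R^q$. For every set $S$ of at most $2s$ controls, take a minimal $1/4$-net of the unit vectors $(\beta',\delta')'$ with $\beta\in\mathbb R^q$ and $\delta$ supported in $S$. Let $\mathcal H$ be the union of these nets. Moving forward through each segment separately, choose $z_t$ to minimize
$$\begin{aligned}\Phi_t={}&\sum_{v\in\mathcal V,\,h\in\mathcal H}\exp\Big\{\sum_{\tau\le t}\big[\lambda v'(z_\tau w_\tau'-\Pi)h-L\lambda^2\{(w_\tau'h)^2+L\}\big]\Big\}\\&+\sum_{v\in\mathcal V}\exp\Big\{\sum_{\tau\le t}\big[(v'z_\tau)^2/L-1\big]\Big\},\end{aligned} \tag{4}$$
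where $\tau$ runs over the dates of that segment. The objective is strictly convex and coercive in $z_t$. Hence $z_t$ is unique and $\mathcal F_{t-1}$-measurable.

The first sum pushes the average of $z_tw_t'$ towards $\Pi$ in the relevant directions. The second limits the size of the instruments.

### 3.2 The block Granger causality test

Define the two score matrices and their cross-product by
$$M_a(\Theta)=\frac1n\sum_{t\in\mathcal T_a}r_t(\Theta)z_t',\qquad Q(\Theta)=\langle M_1(\Theta),M_2(\Theta)\rangle.$$

**Algorithm 1.**

**[1]** Construct the instruments on both segments.

**[2]** For a candidate $\Theta$, maximize $n^{-1}\sum_{t\in\mathcal T_1}r_{it}(\Theta)\,x_t'\delta$ over equations $i$ and $2s$-sparse unit vectors $\delta$. Break ties lexicographically. Call $\Theta$ *admissible* if the maximum is at most $L\sqrt{k/n}$.

**[3]** For $t\in\mathcal T_2$ define $\zeta_t(\Theta)\in\mathbb R^m$ as follows.

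- If $\Theta$ is admissible, set $\zeta_t=M_1(\Theta)z_t/(\sqrt n\,\|M_1(\Theta)\|_F)$, with $0/0=0$.
- Otherwise take the maximizer $(i,\delta)$ from Step [2]. Let $\zeta_t$ have $i$-th entry $x_t'\delta/\sqrt n$ and zeros elsewhere.

**[4a]** *Finite-sample test.* Reject $H_0$ if every candidate satisfies
$$\sum_{t\in\mathcal T_2}\zeta_t(\Theta)'r_t(\Theta)\ \ge\ \frac{\bar\sigma}{\sqrt\alpha}\Big(1+\sum_{t\in\mathcal T_2}\|\zeta_t(\Theta)\|^2\Big). \tag{5}$$

**[4b]** *Studentized test.* Cut the sample into $g$ consecutive parts of length $\lfloor T/g\rfloor$. Run Steps [1] and [2] in each part, with $n=\lfloor T/(4pg)\rfloor$ and $k$ unchanged. Let $Q_j$ be the value of $Q$ at any admissible candidate in part $j$, and put
$$\mathcal Z=\sum_{j=1}^gQ_j\Big/\Big(\sum_{j=1}^gQ_j^2\Big)^{1/2}.$$
Set $\mathcal Z=\infty$ if some part has no admissible candidate. Reject $H_0$ if $\mathcal Z$ exceeds the $1-\alpha$ standard normal quantile.

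**Remark 1.** Several ingredients are borrowed. Rejecting only when every nuisance value is rejected follows Dufour (1990) and Berger and Boos (1994). Step [2] is a variant of the constraint of Candès and Tao (2007). Learning a direction on one sample and testing it on another is the device of Kim and Ramdas (2024) and Lundborg et al. (2024). Predictable debiasing weights appear in Deshpande et al. (2023). Greedy control of a potential such as (4) is familiar from vector balancing (Spencer, 1977) and defensive forecasting (Vovk, Takemura and Shafer, 2005). Studentizing across subsamples follows Ibragimov and Müller (2010).

**Remark 2.** The instruments of the second segment deliberately ignore $M_1$. Near the detection boundary $M_1$ is almost pure noise. A correction fitted to it could cancel the small part that points towards $B$. Separate construction makes the approximation error in each segment essentially independent of the noise in the other.

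## 4 Finite-sample and asymptotic properties

The level of the finite-sample test needs only Assumption 1.

**Theorem 1.** *For all $T,K,p,s,I,J$ and $L$, the test in Step [4a] rejects with probability at most $\alpha$ under every DGP in $\mathcal N$.*

Power requires more, since Assumption 1 allows $d_t$ to be a copy of some of the controls. Fix $p$ and $\Lambda\ge1$.

**Assumption 2.** The process is the stationary solution of (1), the rows of $\Theta^*$ are $s$-sparse, and:

(a) the $\varepsilon_t$ are iid $N(0,\Sigma_\varepsilon)$ with $\Lambda^{-1}I_K\preceq\Sigma_\varepsilon\preceq\Lambda I_K$;

(b) the companion matrix $F$ satisfies $\|F^j\|\le\Lambda e^{-j/\Lambda}$ for all $j\ge0$.

Let $\mathcal G$ be this class, with the natural filtration. The matrix $B$, the equations outside $I$, the matrix $\Sigma_\varepsilon$ and the regressions of $d_t$ on $x_t$ may all be dense.

**Theorem 2.** *Fix $\alpha,\epsilon\in(0,1)$ and $L\ge L_0(p,\Lambda,\bar\sigma,\alpha)$. There is a constant $C_1$, not depending on $T,K,s,I$ or $J$, such that the test in Step [4a] rejects with probability at least $1-\epsilon$ under every DGP in $\mathcal G$ with $\|B\|_F^2\ge C_1\rho^2$.*

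For the converse, let $\underline\rho^2$ be (3) with the middle term multiplied by $(1+q^{-1}\ln m)^{-1/2}$.

**Theorem 3.** *Let $\bar\sigma^2\ge2$, $\Lambda\ge4p$, $k\le T$ and*
$$K\ge\max\{T,\ (ms)^3,\ 2(|I|+|J|)\}.$$
*For every $\epsilon>0$ there are $c_1>0$ and $T_0$, depending only on $(p,\epsilon)$, such that the following holds for $T\ge T_0$. Any test of level $\alpha$ over $\mathcal N$ has power at most $\alpha+\epsilon$ at some DGP in $\mathcal G$ with*
$$\|B\|_F^2\ge c_1\min\{\underline\rho^2,m,q\}.$$
*This remains true if the level is required only over those members of $\mathcal N$ that are stable linear VARs with martingale difference errors.*

The truncation at $\min(m,q)$ is unavoidable, because $\|B\|_F^2\le\Lambda^2\min(m,q)$ on $\mathcal G$. Below that ceiling, and under the conditions of Theorem 3, $\rho^2$ is therefore the minimax squared separation rate whenever $\ln m=O(q)$. This includes every fixed $m$. For other block sizes the two bounds differ by at most a factor of order $\sqrt{1+\ln m}$.

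The first term of (3) would be present even if $\Theta^*$ were known. It determines the rate exactly when
$$m\,s^2\ln^2(KT)=O(T).$$
Enlarging the causing block thus costs nothing in permissible sparsity, while enlarging the caused block does. The middle term dominates when $\sqrt{T/m}\ll k\ll\sqrt{qT}$. This range is empty for fixed blocks.

The last theorem is the counterpart of Theorem 2 of HMS for an arbitrary number of restrictions. It does not use $\bar\sigma$.

**Theorem 4.** *Fix $L\ge L_0(p,\Lambda)$. Suppose $mk^2=o(T)$, and let $g\to\infty$ with $g^6mk^2=o(T)$. Then, with no restriction on $q$,*
$$\mathcal Z\xrightarrow{d}N(0,1)$$
*uniformly over the DGPs in $\mathcal G$ with $B=0$. Moreover $\mathcal Z\xrightarrow{p}\infty$ along any sequence in $\mathcal G$ with $T\|B\|_F^2/(g^3\sqrt{mq})\to\infty$.*

Since $g$ may diverge arbitrarily slowly, the studentized test comes arbitrarily close to the rate for known $\Theta^*$. For fixed $m$ its sparsity condition is $s\ln(KT)=o(\sqrt T)$, imposed on the caused equations alone.

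**Remark 3.** Our assumptions and those of HMS are not nested. Theorem 1 needs upper bounds $s$ and $\bar\sigma$, and Theorems 2 and 4 need Gaussian innovations. We claim optimal rates, not optimal constants. The null DGPs behind the middle term in Theorem 3 have error covariances that vary with time and with the past. We do not claim that this term is necessary if the innovations are known to be iid.

## 5 Conclusion

Granger non-causality between blocks of any size can be tested at a guaranteed finite-sample level, using assumptions on the caused equations only. The detection rate is given by (3). Under the conditions of Theorem 3 with $\ln m=O(q)$, the unknown controls cost at most a constant factor precisely when $mk^2=O(T)$. Two questions remain open: whether a polynomial-time test attains (3), and what the rate is when the lag length grows.

## Appendix A: Proofs

**Proof of Theorem 1.** We use the inequality of Dubins and Savage (1965). If $S_t$ is a sum of martingale differences with accumulated conditional variance $V_t$, then
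$$\mathbb P(S_t\ge a_1+a_2V_t\text{ for some }t)\le(1+a_1a_2)^{-1}\qquad(a_1,a_2>0).$$
Rejection implies (5) at $\Theta^*$, where $r_t=u_t$. The vectors $\zeta_t(\Theta^*)$ are $\mathcal F_{t-1}$-measurable. So $\zeta_t'u_t$ has conditional mean zero and conditional variance at most $\bar\sigma^2\|\zeta_t\|^2$. Take $a_1=\bar\sigma/\sqrt\alpha$ and $a_2=1/(\bar\sigma\sqrt\alpha)$. ∎

In Lemmas A.1–A.4 the DGP is in $\mathcal G$, both $L$ and $T$ are sufficiently large, and $k\le L^{-6}n$. Constants $c,C$ depend only on $(p,\Lambda)$, while $C_L$ may also depend on $L$.

An event is *likely* if its probability is at least $1-Ce^{-k}$. A set is *thin* if it is a union of at most $e^{Ck}$ subspaces of dimension at most $Ck$. Linear images of thin sets are thin. Their unit vectors have $1/4$-nets, subspace by subspace, with $e^{Ck}$ points in total.

Let $D_a,W_a,Z_a$ have rows $d_t',w_t',z_t'$ for $t\in\mathcal T_a$. Put $\omega_t=(u_t',w_t')'$ and
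$$\hat\Omega_a=\frac1n\sum_{\mathcal T_a}\omega_t\omega_t',\qquad \Omega=\mathbb E\hat\Omega_a,\qquad \Sigma=\mathbb Ew_tw_t',\qquad V=\operatorname{Var}(w_t\mid\mathcal F_{t-p-1}),$$
$$U_a=\frac1n\sum_{\mathcal T_a}u_tz_t',\qquad b=\|B\|_F,\qquad \mathcal R=\frac{m\sqrt q\,k}{n^{3/2}}+\frac{mk^2}{n^2},\qquad \rho_n^2=\frac{\sqrt{mq}}n+\mathcal R.$$

**Lemma A.1.**

*(a) $\|B\|\le\Lambda$ and $cI\preceq V\preceq\Sigma\preceq CI$.*

*(b) For a fixed matrix $G$, $\operatorname{Var}\langle G,\hat\Omega_a\rangle\le C\|G\|_F^2/n$. For a fixed thin set $\mathcal L$, it is likely that*
$$|l_1'(\hat\Omega_a-\Omega)l_2|\le C\sqrt{k/n}\,\|l_1\|\|l_2\|\quad\text{for all }l_1,l_2\in\mathcal L. \tag{A.1}$$
*It is also likely that $\|D_a\|\le C(\sqrt n+\sqrt q)$.*

*(c) The joint law of the segments is within total variation distance $e^{-k}$ per segment of the product of their marginal laws.*

**Proof.** (a) $B$ and the $A_j$ are submatrices of $F$. The vector $(\varepsilon_{t-1}',\dots,\varepsilon_{t-p}')'$ is the image of $w_t-\mathbb E(w_t\mid\mathcal F_{t-p-1})$ under an invertible matrix of norm at most $1+p\Lambda$. This gives $V\succeq cI$. Next, $\omega_t$ is a moving average of the $\varepsilon_t$ whose coefficient norms have a bounded sum. So the stack of the $\omega_t$ over any set of dates has a covariance matrix of norm at most $C$.

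(b) By the last fact, $\langle G,\hat\Omega_a\rangle=\xi'H\xi$ with $\xi$ standard Gaussian, $\|H\|_F\le C\|G\|_F/\sqrt n$ and $\|H\|\le C\|G\|/n$. The variance is at most $2\|H\|_F^2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|\xi'H\xi-\operatorname{tr}H|\le C(\|H\|_F\sqrt x+\|H\|x)$ with probability at least $1-2e^{-x}$. Apply it to $G=l_1l_2'$ on the nets, with $x=Ck$. For the last claim, $v_1'D_av_2$ is Gaussian with variance at most $C$ for unit vectors $v_1,v_2$. Take a union bound over nets with $9^{n+q}$ pairs.

(c) The canonical correlations of $w_t$ and $w_{t+j}$ are at most $Ce^{-j/\Lambda}$. For $j\ge n$ their mutual information is therefore at most $CKe^{-2n/\Lambda}$. Use the Markov property of $w_t$, Pinsker's inequality and $\ln K\le k\le L^{-6}n$. ∎

By (c) we treat the segments as independent from now on.

**Lemma A.2.**

*(a) Let $q\le L^{-6}n$ and $E_a=Z_a'W_a/n-\Pi$. It is likely that $\|Z_a\|^2\le C_Ln$ and that $\|E_ah\|\le CL^2\lambda\|h\|$ for all $h=(\beta',\delta')'$ with $\delta$ $2s$-sparse.*

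*(b) For every $q$ and every fixed $G\in\mathbb R^{m\times q}$,*
$$\mathbb E\langle G,U_a\rangle=0,\qquad \mathbb E\langle G,U_a\rangle^2\ge c\|G\|_F^2/n,\qquad \mathbb E\langle G,U_a\rangle^4\le C_L\|G\|_F^4/n^2.$$

**Proof.** (a) Compare $z_t$ with the infeasible choice
$$z_t^*=\Pi V^{-1}\{w_t-\mathbb E(w_t\mid\mathcal F_{t-p-1})\}.$$
Condition on $\mathcal F_{t-p-1}$, which determines all earlier terms in (4). Write $\xi=v'z_t^*$ and $w_t'h=\mu+Y$, where $\mu$ is the conditional mean. Then $(\xi,Y)$ is centred Gaussian with bounded variances, and $\mathbb E\xi Y=v'\Pi h$. Since $(\mu+Y)^2\ge\mu^2/2-Y^2$, the new exponent in the first sum of (4) is at most
$$\lambda\mu\xi+\lambda(\xi Y-\mathbb E\xi Y)+L\lambda^2Y^2-L\lambda^2\mu^2/2-L^2\lambda^2.$$
Apply Hölder's inequality to the three random terms, noting that $\lambda^2\le2L^{-6}$. The expected exponential is at most
$$\exp\{C\lambda^2(\mu^2+1+L)-L\lambda^2\mu^2/2-L^2\lambda^2\}\le1.$$
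For the second sum, $\mathbb E\exp(\xi^2/L-1)\le1$.

The minimizer $z_t$ does at least as well as $z_t^*$ on every path. Hence the final potential $\Phi$ satisfies
$$\mathbb E\Phi\le|\mathcal V|(|\mathcal H|+1)\le e^{C(q+k)}.$$
By Markov's inequality, $\ln\Phi\le C(q+k)+x$ with probability at least $1-e^{-x}$. On this event the second sum gives $\|Z_a\|^2\le CL(n+x)$. In particular $\mathbb E\|Z_a\|^4\le C_Ln^2$.

Now take $x=k$. By Lemma A.1(b) it is likely that $\|W_ah\|^2\le Cn$ on $\mathcal H$. The first sum then gives $\lambda n\,v'E_ah\le CL^2\lambda^2n$ on the nets. Passing to all unit vectors costs a factor of two.

(b) The variable $n\langle G,U_a\rangle=\sum u_t'Gz_t$ is a martingale with conditionally Gaussian increments. Its accumulated conditional variance is within a factor $\Lambda$ of $\|Z_aG'\|_F^2$. By the Burkholder–Rosenthal inequality its fourth moment is at most $C\,\mathbb E\|Z_aG'\|_F^4$.

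If $z_t=d_t$, both bounds follow from Lemma A.1(a) and Gaussianity. Otherwise the upper bound follows from $\mathbb E\|Z_a\|^4\le C_Ln^2$. For the lower bound, it is likely that $v'Z_a'D_av\ge n/2$ and $\|D_av\|^2\le Cn$ for all unit $v$. These imply $\|Z_av\|^2\ge cn$. ∎

Let $\beta_i,\theta_i^*,\theta_i$ be the transposed rows of $B,\Theta^*,\Theta$. Put $\vartheta_i=(\beta_i',(\theta_i^*-\theta_i)')'$, so that $r_{it}(\Theta)=u_{it}+w_t'\vartheta_i$. Viewed as linear forms in $\omega_t$, all these residuals and all $x_t'\delta$ with $\delta$ $2s$-sparse lie in one thin set $\mathcal L$. Let $\mathcal A$ be the deterministic set of candidates for which
$$|\mathbb E\,r_{it}(\Theta)x_t'\delta|\le2L\sqrt{k/n}\,\|\delta\|\quad\text{for all }i\text{ and all }2s\text{-sparse }\delta. \tag{A.2}$$

**Lemma A.3.**

*(a) It is likely that every admissible candidate lies in $\mathcal A$, and that every inadmissible candidate satisfies $\sum\zeta_t'r_t\ge L\sqrt k/2$ and $\sum\|\zeta_t\|^2\le C$. If $B=0$, it is likely that $\Theta^*$ is admissible.*

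*(b) For $\Theta,\Theta^\circ\in\mathcal A$ and every $i$,*
$$\|\theta_i-\theta_i^\circ\|\le C_L\sqrt{k/n},\qquad \|\vartheta_i\|\le C\min\{\|\beta_i\|,\|\Pi\Sigma\vartheta_i\|\}+C_L\sqrt{k/n}.$$

**Proof.** (a) Work on the event (A.1) for both segments. For unit $2s$-sparse $\delta$, each segment average of $r_{it}x_t'\delta$ is within $C\sqrt{k/n}\,(1+\|\theta_i^*-\theta_i\|)$ of its mean. This proves the last claim.

Let $R$ be the maximum in Step [2]. Taking $\delta$ proportional to $\theta_i^*-\theta_i$ shows that $R\ge c\|\theta_i^*-\theta_i\|-C$. So all the deviations above are at most $C\sqrt{k/n}\,(1+R)$.

If $R\le L\sqrt{k/n}$, this gives (A.2). If $R>L\sqrt{k/n}$, the deviations are at most $R/4$. The second-segment average at the maximizer is then at least $R/2$. The bound on $\sum\|\zeta_t\|^2$ also follows from (A.1).

(b) For the first bound, subtract (A.2) for the two candidates at $\delta=\theta_i-\theta_i^\circ$. For the second, (A.2) at $\delta=\theta_i^*-\theta_i$ gives
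$$c\|\vartheta_i\|^2\le\vartheta_i'\Sigma\vartheta_i\le\|\beta_i\|\,\|\Pi\Sigma\vartheta_i\|+2L\sqrt{k/n}\,\|\vartheta_i\|.$$
Each of $\|\beta_i\|$ and $\|\Pi\Sigma\vartheta_i\|$ is at most $C\|\vartheta_i\|$. Apply this to either factor and divide by $\|\vartheta_i\|$. ∎

**Lemma A.4.** *Let $\eta\in(0,1)$. With probability at least $1-C\eta-Ce^{-k}$, all admissible candidates satisfy:*

*(i) $cb^2-C_L\rho_n^2/\eta\le Q(\Theta)\le Cb^2+C_L\rho_n^2/\eta$;*

*(ii) $\|M_1(\Theta)\|_F^2\le C_L(mq/n+b^2+\rho_n^2)/\eta$;*

*(iii) $\sum\|\zeta_t(\Theta)\|^2\le C_L$;*

*(iv) if $B=0$, then $|Q(\Theta)-\langle U_1,U_2\rangle|\le C_L\mathcal R/\eta$.*

**Proof.** By Lemma A.3 we may assume that $\mathcal A$ is nonempty and contains all admissible candidates. Let $\Upsilon=(B,\Theta^*-\Theta)$, the matrix with rows $\vartheta_i'$. On $\mathcal A$,
$$\|\Upsilon\|_F\le Cb+C_L\sqrt{mk/n},\qquad\max_i\|\vartheta_i\|\le C_L. \tag{A.3}$$

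Let $Y_1,Y_2$ be iid random matrices with mean $\bar Y$, and let $\Gamma$ be the covariance matrix of $\operatorname{vec}Y_1$. Then $\operatorname{Var}\langle Y_1,Y_2\rangle\le\|\Gamma\|_F^2+2\|\Gamma\|_F\|\bar Y\|_F^2$. If $\|\Gamma\|_F\le C_L\rho_n^2$, Chebyshev's inequality gives, with probability at least $1-\eta$,
$$\big|\langle Y_1,Y_2\rangle-\|\bar Y\|_F^2\big|\le C_L\eta^{-1/2}(\rho_n^2+\rho_n\|\bar Y\|_F). \tag{A.4}$$

*Case 1: $q\le L^{-6}n$.* Here $M_a(\Theta)=B+U_a+H_a$ with $H_a=\Upsilon E_a'$. Since $q\le n$, we have $mk(q+k)/n^2\le\mathcal R$. Lemma A.2(a) and (A.3) therefore give
$$\|H_a\|_F\le CL^2\lambda\|\Upsilon\|_F\le Cb/L+C_L\sqrt{\mathcal R}. \tag{A.5}$$

We bound $\langle U_1,H_2\rangle$ in two ways. First, by Lemma A.2(b), $\|U_a\|_F^2\le C_Lmq/(n\eta)$ with probability at least $1-\eta$.

Second, let $\nu_i$ be the $i$-th row of $U_1$, as a column. For a fixed unit vector $v$, the Gaussian exponential martingale gives
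$$\mathbb P\big(|v'\nu_i|>C_L\sqrt{x/n},\ \|Z_1\|^2\le C_Ln\big)\le2e^{-x}.$$
Given segment 2, the vectors $E_2\vartheta_i$ lie in a fixed thin set. A union bound over its nets and over $i$ makes it likely that $|\nu_i'E_2\vartheta_i|\le C_L\sqrt{k/n}\,\|E_2\vartheta_i\|$ for all $i$ and all candidates.

Combine the two bounds with the Cauchy–Schwarz inequality, and use $\min(q,k)\lambda^2\le2qk/n$:
$$\begin{aligned}|\langle U_1,H_2\rangle|&\le C_L\sqrt{\frac{m\min(q,k)}{n\eta}}\ \lambda\|\Upsilon\|_F\le\frac{C_L}{\sqrt\eta}\,\frac{\sqrt{mqk}}n\Big(b+\sqrt{\frac{mk}n}\Big)\\&\le C_L\eta^{-1/2}(b\sqrt{\mathcal R}+\mathcal R).\end{aligned}$$
The same holds for $\langle U_2,H_1\rangle$. Together with (A.5), for large $L$,
$$|Q(\Theta)-\langle B+U_1,B+U_2\rangle|\le b^2/4+C_L\mathcal R/\eta.$$
This proves (iv). Statement (i) follows from (A.4) with $Y_a=B+U_a$, for which $\Gamma\preceq(C_L/n)I_{mq}$. Statement (ii) follows from the bounds on $U_1$ and $H_1$. Statement (iii) follows from $\|Z_2\|^2\le C_Ln$.

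*Case 2: $q>L^{-6}n$.* Now $z_t=d_t$ and $mk/n\le C_L\mathcal R$. For $l\in\mathcal L$ put $\psi_a(l)=n^{-1}\sum_{\mathcal T_a}d_t\omega_t'l$ and $\psi(l)=\mathbb E\psi_a(l)$. By Lemma A.1(b) it is likely that $\|\psi_1(l)\|\le C_L\sqrt{q/n}\,\|l\|$. With (A.3) this gives (ii).

Given segment 1, the rows of $M_1(\Theta)$ lie in the thin set $\psi_1(\mathcal L)$. Applying (A.1) to segment 2 gives (iii). Next consider the bilinear form
$$\begin{aligned}e(l_1,l_2)&=\psi_1(l_1)'\psi_2(l_2)-\psi(l_1)'\psi(l_2)\\&=\psi_1(l_1)'\{\psi_2(l_2)-\psi(l_2)\}+\{\psi_1(l_1)-\psi(l_1)\}'\psi(l_2).\end{aligned}$$
Apply (A.1) conditionally to the first term and unconditionally to the second. It is likely that $|e(l_1,l_2)|\le C_Ln^{-1}\sqrt{qk}\,\|l_1\|\|l_2\|$ on $\mathcal L$.

Fix a deterministic $\Theta^\circ\in\mathcal A$, taking $\Theta^\circ=\Theta^*$ if $B=0$. Write $\bar M(\Theta)=\mathbb EM_a(\Theta)$, whose rows are $(\Pi\Sigma\vartheta_i)'$. Let $l_i,l_i^\circ$ represent the $i$-th residuals at $\Theta,\Theta^\circ$. Then
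$$e(l_i,l_i)-e(l_i^\circ,l_i^\circ)=e(l_i-l_i^\circ,l_i)+e(l_i^\circ,l_i-l_i^\circ).$$
Lemma A.3(b) gives $\|l_i-l_i^\circ\|\le C_L\sqrt{k/n}$. Summing over $i$,
$$\big|\{Q(\Theta)-\|\bar M(\Theta)\|_F^2\}-\{Q(\Theta^\circ)-\|\bar M(\Theta^\circ)\|_F^2\}\big|\le C_L\mathcal R. \tag{A.6}$$
The same lemma gives, on $\mathcal A$,
$$cb^2-C_L\mathcal R\le\|\bar M(\Theta)\|_F^2\le Cb^2+C_L\mathcal R. \tag{A.7}$$
These two bounds prove (iv). They also prove (i), provided that (A.4) applies to $Y_a=M_a(\Theta^\circ)$.

To check this, let $\Delta=\Theta^*-\Theta^\circ$. The variance bound in Lemma A.1(b) yields
$$\Gamma\preceq(C/n)\,I_q\otimes(I_m+BB'+\Delta\Delta').$$
The rows of $\Delta$ are $2s$-sparse with norm at most $C_L$. By (A.2), every entry of $\Delta\Sigma_{xx}\Delta'+\Delta\Sigma_{xd}B'$ is at most $C_L\sqrt{k/n}$ in absolute value. Also $\|\Delta\Sigma_{xd}B'\|_F+\|BB'\|_F\le C_L\sqrt m$. Since $\Delta\Delta'\preceq C\Delta\Sigma_{xx}\Delta'$,
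$$\|\Gamma\|_F\le C_L\frac{\sqrt q}n\big(\sqrt m+m\sqrt{k/n}\big)\le C_L\rho_n^2.\qquad∎$$

**Proof of Theorem 2.** If $k>L^{-6}n$, or if $T$ is below a given constant, then $\rho^2\ge mk^2/T^2$ is at least a constant times $m$. As $b^2\le\Lambda^2m$, the claim is then vacuous for large $C_1$.

Otherwise the lemmas apply, $\rho_n^2$ is of the same order as $\rho^2$, and $e^{-k}\le1/T$. Take $\eta$ to be a small multiple of $\epsilon$. By Lemma A.3(a), all inadmissible candidates satisfy (5) once $L\ge L_0$. For admissible candidates and large $C_1$, Lemma A.4(i)–(ii) give
$$\sum_{\mathcal T_2}\zeta_t'r_t=\frac{\sqrt n\,Q(\Theta)}{\|M_1(\Theta)\|_F}\ge c'\min\Big\{\frac{nb^2}{\sqrt{mq}},\ \sqrt n\,b\Big\}\ge c''\sqrt{C_1},$$
where $c',c''>0$ do not depend on $C_1$. By (iii) the right side of (5) is bounded. So (5) holds for every candidate when $C_1$ is large. ∎

**Proof of Theorem 3.** Hiding an effect in a random sparse set of controls is the device of Cai and Guo (2017). The new step is to hide only the part of the effect that can be learned from the past. Below, $C$ depends on $p$, and $C_\epsilon,c_\epsilon$ on $(p,\epsilon)$.

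*Step 1: the alternatives.* Only first lags receive nonzero coefficients. In this proof $d_t=y_{J,t-1}$, and $x_t$ contains the first lags of the variables outside $I\cup J$. The sample is a function of the $T'\le2T$ triples $(d_t,x_t,y_{I,t})$, $1-p\le t\le T+1$.

Under $P_B$, let all $d_t,x_t,u_t$ be independent standard Gaussian and $y_{I,t}=Bd_t+u_t$. If $\|B\|\le1$, then $\|F^j\|\le\sqrt2$ and $F^{p+1}=0$, so $P_B\in\mathcal G$. For a small constant $\kappa$, consider three priors on $B$.

- **(I)** The entries are iid $N(0,\tau^2)$, with $\tau^2=\kappa\min\{(T\sqrt{mq})^{-1},\,1/\max(m,q)\}$.
- **(II)** The entries are iid $N(0,\tau^2)$, with $\tau^2=\kappa\min\{kT^{-3/2}(q+\ln m)^{-1/2},\,1/\max(m,q)\}$.
- **(III)** $B$ is deterministic. Each row has one nonzero entry $\tau$, these are spread as evenly as possible over the columns, and $\tau^2=\kappa\min\{k^2/T^2,\,q/m\}$.

Let $\rho_1^2,\rho_2^2,\rho_3^2$ be the three terms of $\underline\rho^2$. Under the $j$-th prior, with probability at least $1-\epsilon$,
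$$\|B\|\le1,\qquad\|B\|_F^2\ge c_\epsilon\kappa\min\{\rho_j^2,m,q\}.$$
It suffices to show that each mixture $\bar P$ of the $P_B$ is within total variation distance $C\epsilon$ of a mixture of null VARs. We then use the prior with the largest $\rho_j^2$ and rescale $\epsilon$.

*Step 2: the predictive law.* Under $\bar P$, given $d_t$ and the earlier triples, the $y_{it}$ are independent $N(\mu_{it},v_t)$. Here $\mu_{it}=d_t'\bar\beta_{i,t-1}$, and $\bar\beta_{i,t-1}$ is the posterior mean of row $i$.

Under (III), $v_t=1$. Under (I) and (II), $v_t$ depends only on the $d$'s, is even in $d_t$, and satisfies $1\le v_t\le1+\tau^2\|d_t\|^2$. For these two priors $\tau^2q\le\kappa$ and $\tau^2\le\kappa T^{-1/2}$. Hence $\max_tv_t\le2$ with probability at least $1-\epsilon$.

Let $D$ stack the $d_t'$. Under (I) and (II), given $D$, the sequence $\bar\beta_{it}$ is a centred Gaussian martingale with final covariance
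$$\tau^2I-(\tau^{-2}I+D'D)^{-1}\preceq\tau^4D'D.$$
In particular $\mathbb E\mu_{it}^2\le2\tau^4Tq$.

With probability tending to one, $\|D\|_F^2\le CTq$ and $\|D\|^2\le C(T+q)$. Use Lévy's maximal inequality, the Hanson–Wright inequality and $\ln m\le T/3$. With probability at least $1-\epsilon$,
$$\max_{i,t}\|\bar\beta_{it}\|^2\le C_\epsilon\tau^4T(q+\ln m).$$
For each $i$ we can write $\mu_{it}=\|\bar\beta_{i,t-1}\|\,e_{it}$, with $e_{it}$ iid standard normal over $t$. Also $\mathbb P(\chi^2_{T'}>5T')\le e^{-T'}$. Hence under (II), and directly under (III), with probability at least $1-2\epsilon$,
$$\max_i\sum_t\mu_{it}^2\le C_\epsilon\kappa\,k^2/T. \tag{A.8}$$

*Step 3: prior (I).* Replace $N(\mu_{it},v_t)$ by $N(0,v_t)$. The Kullback–Leibler divergence from $\bar P$ is $\frac12\sum_{i,t}\mathbb E(\mu_{it}^2/v_t)\le C\kappa^2$. Capping $v_t$ at 2 changes the law by at most $\epsilon$ in total variation. The result is a null VAR with all coefficients zero.

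*Step 4: null DGPs for priors (II) and (III).* Form $m$ disjoint groups of $K_0=\lfloor K/(2m)\rfloor$ controls, and let $S_i$ be a subset of size $s$ of group $i$. Put $\theta^2=c_0\ln K/T$ with $c_0$ a small absolute constant, so that $4s\theta^2\le1$. By continuity there is a smallest $\gamma_t\in[0,2\theta/v_t]$ with
$$\frac{v_t\gamma_t}{1+sv_t\gamma_t^2}=\theta.$$
Generate the process $(d_t,y_{I,t})$ exactly as under $\bar P$. With independent standard Gaussian vectors $\xi_t$, set
$$x_t=\xi_t+\sum_if_{it}\mathbf 1_{S_i},\qquad f_{it}=\frac{\mu_{it}}{s\theta}+\gamma_t(y_{it}-\mu_{it}).$$
Let $\mathcal F_{t-1}$ be generated by $(d_t,x_t)$ and the earlier triples. Given $d_t$ and the earlier triples, the pairs $(y_{it},x_{S_i,t})$ are Gaussian and independent across $i$. Gaussian regression gives
$$\mathbb E(y_{it}\mid\mathcal F_{t-1})=\mu_{it}+\theta\big(\mathbf 1_{S_i}'x_t-\mu_{it}/\theta\big)=\theta\,\mathbf 1_{S_i}'x_t.$$
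The conditional covariance matrix is diagonal, with entries at most $v_t$. Thus (2) holds with $B=0$ and constant $s$-sparse rows.

At any date with $v_t>2$, instead take $x_t=\xi_t$ and add standard Gaussian noise to $\theta\mathbf 1_{S_i}'x_t$. This changes the law by at most $\epsilon$ and puts it in $\mathcal N$.

Since $\mu_{it}$ is odd and $v_t$ is even in $d_t$, the vector $(d_t,x_t)$ has mean zero given the earlier triples. The DGP is therefore a linear VAR with a nilpotent coefficient matrix and martingale difference errors.

*Step 5: the distance.* Draw the $S_i$ uniformly and independently, and consider the unmodified construction. The law of $(d_t,y_{I,t})_t$ is the same as under $\bar P$, so we may condition on this process. Write $f_i=(f_{it})_t$. Then
$$\|f_i\|^2\le\frac{2}{s^2\theta^2}\sum_t\mu_{it}^2+8\theta^2\sum_t\frac{(y_{it}-\mu_{it})^2}{v_t},$$
and the last sum is $\chi^2_{T'}$. Use (A.8) and $k\le2s\ln K$, choosing first $c_0$ and then $\kappa$ small. With probability at least $1-3\epsilon$ we get $\max_i\|f_i\|^2\le\frac16\ln K$.

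Conditionally, the controls are standard Gaussian under $\bar P$. Under the null, the columns in $S_i$ are shifted by $f_i$. With independent copies $\tilde S_i$, the conditional chi-square divergence satisfies, on the event above,
$$1+\chi^2=\prod_i\mathbb E\exp\{\|f_i\|^2|S_i\cap\tilde S_i|\}\le\Big(1+\frac{sK^{1/6}}{K_0}\Big)^{ms}\le\exp(4K^{-1/6}).$$
The first inequality holds because a hypergeometric variable is dominated in convex order by the corresponding binomial (Hoeffding, 1963, Theorem 4). The second uses $ms\le K^{1/3}$. Since $K\ge T$, the divergence tends to zero. ∎

**Proof of Theorem 4.** Here $n$ is of order $T/g$, so $k=o(n)$ and the lemmas apply in each part. As $ge^{-k}\to0$, Lemma A.1(c) lets us treat all $2g$ segments as iid. Take $\eta=g^{-2}$. The conclusions of Lemmas A.3 and A.4 then hold in all parts with probability tending to one. Put $\sigma_n=\sqrt{mq}/n$. Eventually,
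$$\mathcal R/\sigma_n\le2\sqrt{mk^2/n}=o(g^{-5/2}). \tag{A.9}$$

Suppose $B=0$. Then $\Theta^*$ is admissible in every part. Let $\xi_j$ be $\langle U_1,U_2\rangle$ in part $j$. By Lemma A.4(iv) and (A.9),
$$\max_j|Q_j-\xi_j|=o_p(\sigma_ng^{-1/2}).$$
The $\xi_j$ are iid with mean zero. Applying Lemma A.2(b) first to $U_2$ and then to the entries of $U_1$ gives
$$\mathbb E\xi_j^2\ge c\sigma_n^2,\qquad\mathbb E\xi_j^4\le C_L\sigma_n^4.$$
Lyapunov's theorem and Chebyshev's inequality yield $\sum\xi_j/(\sum\xi_j^2)^{1/2}\xrightarrow{d}N(0,1)$. Replacing $\xi_j$ by $Q_j$ changes this ratio by $o_p(1)$. The argument holds along every sequence of DGPs, which gives uniformity.

Under the stated alternatives, (A.9) implies $g^2\rho_n^2=o(b^2)$. Either some part has no admissible candidate, and $\mathcal Z=\infty$, or Lemma A.4(i) gives $cb^2/2\le Q_j\le2Cb^2$ for all $j$. In the latter case $\mathcal Z\ge c\sqrt g/(4C)\to\infty$. ∎
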